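\documentclass[11pt, letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A lower bound on the Gaussian approximation error for the Ghatak--Sherrington free energy at every positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix any inverse temperature $0<\beta<\infty$ in the mean-field Ghatak--Sherrington model with Gaussian couplings. We show that the Kolmogorov distance from the free energy to any Gaussian law is at least of order $N^{-1/2}$ in a nonzero external field, and at least of order $N^{-1}$ in zero field. The same holds for the SK model, and both orders are attained at high temperature. In particular, for spin $S$ and nonzero external field, Sheng's central limit theorem holds with rate exactly $N^{-1/2}$ whenever $0<\beta\le S^{-2}$. For every larger $\beta$, its variance formula fails for some choice of the fields.
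\end{abstract}

\section{Introduction}
Fix an integer $S\ge1$ and parameters $\beta>0$, $h\ge0$, $D\in\R$. The Ghatak--Sherrington (GS) model assigns to $\sigma\in\{0,\pm1,\dots,\pm S\}^N$ the energy
\[
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+D\sum_i\sigma_i^2+h\sum_i\sigma_i,
\]
where the $g_{ij}$ are independent standard Gaussians. We ask how close to Gaussian the free energy $\log Z_N=\log\sum_\sigma e^{H_N(\sigma)}$ can be.

Let $\eta\sim\cN(0,1)$. For $p,q\in[0,S^2]$, put $\xi=h+\beta\sqrt q\,\eta$ and
\[
\psi(x)=\log\sum_{\gamma=-S}^S\exp\Big(x\gamma+\gamma^2\Big(D+\frac{\beta^2}{2}(p-q)\Big)\Big).
\]
The replica symmetric equations
\begin{equation}\label{eq:RS}
q=\E\,\psi'(\xi)^2,\qquad p=\E\big[\psi''(\xi)+\psi'(\xi)^2\big]
\end{equation}
have a solution by Brouwer's theorem. Given a solution, set
\[
F_N=\frac1{\sqrt N}\Big(\log Z_N-N\E\psi(\xi)-\frac{\beta^2N}{4}(q^2-p^2)\Big),
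\qquad \nu^2=\Var\psi(\xi)-\frac{\beta^2q^2}{2}.
\]
Sheng \cite{She24} combined the stochastic calculus method of \cite{CN95,Tin05} with the overlap estimates of \cite{AC21} to show that, for some $\beta'>0$ and all $\beta\le\beta'$,
\begin{equation}\label{eq:sheng}
\E e^{iuF_N}=e^{-u^2\nu^2/2}+O(N^{-1/2}).
\end{equation}
For the SK model, Gaussian fluctuations at high temperature go back to \cite{ALR87} when $h=0$ and to \cite{GT02b} when $h>0$. Chen, Dey and Panchenko \cite{CDP17} proved a central limit theorem at every temperature when $h>0$, and asked for its rate. Upper bounds on the rate in zero field appear in \cite{DK26}. We know of no earlier lower bound. The closest result is qualitative: the convexity theorem of W.-K. Chen \cite{Che23} implies that the third cumulant of $\log Z_N$ is nonnegative (see also \cite{Pan05,PV18}).

A lower bound would usually come from an Edgeworth expansion, which is not available at low temperature. We prove instead that Ehrhard's inequality is strict, by a definite amount, for the sublevel sets of $\log Z_N$. The gain comes from flipping a random fraction $s$ of the spins. This shrinks the Gibbs average of every pair interaction by a relative amount of order $s$, and it costs only $O(Ns^2)$ in relative entropy. The argument needs no information on the overlap.

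Write $d_K$ and $d_{TV}$ for the Kolmogorov and total variation distances. Throughout, $c$ and $C$ are positive constants that depend on $(\beta,h,D,S)$, and $N$ is large in terms of these parameters.

\begin{theorem}\label{thm:main}
Let $\beta>0$, $h\ge0$ and $D\in\R$ be arbitrary. Put $\varepsilon_N=N^{-1/2}$ if $h>0$, and $\varepsilon_N=N^{-1}$ if $h=0$. Then
\[
\inf_{m\in\R,\ w>0}d_K\big(\log Z_N,\ \cN(m,w^2)\big)\ge c\,\varepsilon_N.
\]
Moreover, $\E(\log Z_N-\E\log Z_N)^3$ is at least $cN$ if $h>0$, and at least $c/N$ if $h=0$. The same statements hold for the SK model, where $\sigma\in\{\pm1\}^N$.
\end{theorem}

Thus no correction to the centering or to the variance gives a faster rate. The next two results show that neither exponent can be improved in general. The first also identifies the best value of $\beta'$ in \eqref{eq:sheng} that is uniform in the fields.

\begin{theorem}\label{thm:field}
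\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\beta\le S^{-2}$, $h>0$ and $D\in\R$. Then \eqref{eq:RS} has a unique solution, $\nu^2>0$, and
\[
\frac c{\sqrt N}\le d_K\big(F_N,\cN(0,\nu^2)\big)\le d_{TV}\big(F_N,\cN(0,\nu^2)\big)\le\frac C{\sqrt N}.
\]
For each fixed $u_0>0$, the error $\sup_{|u|\le u_0}|\E e^{iuF_N}-e^{-u^2\nu^2/2}|$ is also of exact order $N^{-1/2}$.
\item[(b)] For each $\beta>S^{-2}$, there are $h>0$ and $D\in\R$ for which the expression defining $\nu^2$ is negative at every solution of \eqref{eq:RS}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:zero}
Let $h=0$, $0<\beta<1/(4S^2)$ and $D\in\R$. In both $d_K$ and $d_{TV}$, the distance from $\log Z_N$ to the Gaussian with the same mean and variance lies between $c/N$ and $C/N$. The same holds for the SK model with $0<\beta<1/4$.
\end{theorem}

We prove no upper bound outside these ranges of $\beta$. Theorem \ref{thm:main} does not assume that a central limit theorem holds.

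\section{Set up}
We regard $f(g)=\log Z_N$ as a function of $g\in\R^n$, where $n=\binom N2$. The Gibbs measure is $\mu=\mu_g$, and $\inner{\cdot}$ is its average. Let $J$ be the symmetric matrix with zero diagonal and $J_{ij}=\beta g_{ij}/\sqrt N$ for $i<j$. The local fields, and the pair interaction attached to $v\in\R^n$, are
\[
\ell_i(\sigma)=\sum_jJ_{ij}\sigma_j,\qquad Q_v(\sigma)=\frac\beta{\sqrt N}\sum_{i<j}v_{ij}\sigma_i\sigma_j.
\]
With this notation,
\begin{equation}\label{eq:incr}
f(g+v)-f(g)=\log\inner{e^{Q_v}}\ge\inner{Q_v}=v\cdot\nabla f(g).
\end{equation}
So $f$ is convex and $\beta S^2\sqrt N$-Lipschitz. In particular $\Var f\le CN$, and $(f-\E f)/\sqrt N$ is sub-Gaussian uniformly in $N$.

Let $\Phi$ be the standard normal distribution function. We use two known facts about convexity in Gauss space.

\begin{proposition}[\cite{Ehr83}]\label{prop:ehr}
For convex sets $A,B\subset\R^n$ of positive measure and $0<\lambda<1$,
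\[
\Phi^{-1}\big(\PP(g\in\lambda A+(1-\lambda)B)\big)\ge\lambda\,\Phi^{-1}\big(\PP(g\in A)\big)+(1-\lambda)\,\Phi^{-1}\big(\PP(g\in B)\big).
\]
\end{proposition}

\begin{proposition}[{\cite[Theorem 1]{Che23}}]\label{prop:chen}
If $X$ is a convex Lipschitz function of a standard Gaussian vector, then $\lambda^{-1}\log\E e^{\lambda X}$ is convex in $\lambda\in\R$. In particular $\E(X-\E X)^3\ge0$.
\end{proposition}

Let $G(x)=\PP(f\le x)$. Since $f$ is real analytic and unbounded above, $G$ is continuous, less than $1$, and strictly increasing where it is positive. Define
\[
T=G^{-1}\circ\Phi,
\]
so that $T(\eta)$ has the law of $f$. Proposition \ref{prop:ehr}, applied to sublevel sets of $f$, shows that $\Phi^{-1}\circ G$ is concave on $\{G>0\}$. Hence $T$ is increasing and convex. By Gaussian isoperimetry, $T$ is $\beta S^2\sqrt N$-Lipschitz.

Finally we define the noise. Let $\sigma^{(i)}$ be $\sigma$ with the sign of $\sigma_i$ reversed. Start from a sample of $\mu$, reverse the sign of each spin independently at rate one, and let $\mu_s$ be the law at time $s$. Each spin has then been multiplied by an independent sign, which is negative with probability $(1-e^{-2s})/2$. Therefore
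\begin{equation}\label{eq:eigen}
\mu_s(Q_v)=e^{-4s}\inner{Q_v}\qquad\text{for every }v\in\R^n.
\end{equation}

\section{Proof of the main theorem}\label{sec:main}
We derive Theorem \ref{thm:main} from the statement below. This section uses only that the spins lie in a finite symmetric subset of $[-S,S]$ with at least two elements, so it covers the SK model too.

\begin{theorem}[quantile form of Theorem \ref{thm:main}]\label{thm:quant}
There is $c_0=c_0(\beta,h,D,S)>0$ such that, for all $m\in\R$ and $0\le r\le N$ with $G(m-r)>0$,
\begin{equation}\label{eq:strict}
G\Big(m-\frac{c_0r^2}N\Big)\ge\Phi\Big(\frac{\Phi^{-1}(G(m-r))+\Phi^{-1}(G(m+r))}2\Big)-\frac1{N^2}.
\end{equation}
Moreover, for $1\le x\le\sqrt N/(\beta S^2)$,
\begin{equation}\label{eq:skew}
T(x)+T(-x)-2T(0)\ge c\,N\varepsilon_N^2\,x^2.
\end{equation}
\end{theorem}

We begin with a bound on the local fields that is valid at every temperature.

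\begin{lemma}\label{lem:fields}
Put $b=2\beta^2S^3$. For all $\lambda\in\R^N$,
\begin{equation}\label{eq:mgf}
\E\inner{e^{\sum_i\lambda_i\ell_i}}\le\exp\big(\beta^2S^2\|\lambda\|_2^2+b\|\lambda\|_1\big),
\end{equation}
and this remains true if the external field depends on the site. Moreover, there is a constant $L$ such that the set
\[
\cG=\Big\{g:\ \max_i\sum_jJ_{ij}^2\le4\beta^2,\quad\sum_i\inner{e^{6S|\ell_i|}}\le LN\Big\}
\]
satisfies $\PP(g\notin\cG)\le N^{-2}$.
\end{lemma}

\begin{proof}
Fix $\sigma$. Then $\sum_i\lambda_i\ell_i(\sigma)=v\cdot g$ with $v_{ij}=\beta(\lambda_i\sigma_j+\lambda_j\sigma_i)/\sqrt N$, and
\[
|v|^2\le2\beta^2S^2\|\lambda\|_2^2,\qquad\max_\tau|Q_v(\tau)|\le\beta^2S^3\|\lambda\|_1.
\]
The second bound gives $\mu_{g+v}(\sigma)\le e^{b\|\lambda\|_1}\mu_g(\sigma)$. Shifting the Gaussian vector, we get
\[
\E\big[e^{v\cdot g}\mu_g(\sigma)\big]=e^{|v|^2/2}\,\E\mu_{g+v}(\sigma)\le e^{\beta^2S^2\|\lambda\|_2^2+b\|\lambda\|_1}\,\E\mu_g(\sigma).
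\]
Summing over $\sigma$ proves \eqref{eq:mgf}.

Apply Chernoff's bound, with a union bound over $k$ sites and their signs. Under $\E\inner\cdot$, the probability that at least $k$ of the $|\ell_i|$ exceed $b+t$ is at most
\[
2^k\binom Nk\exp\Big(-\frac{kt^2}{4\beta^2S^2}\Big).
\]
For $t=t_k=\beta S\sqrt{32\log(eN/k)}$, this is at most $(eN/k)^{-6k}\le N^{-6}$. So there is an event $\mathcal B$ with $\E\inner{1_{\mathcal B}}\le N^{-5}$, outside which the $k$-th largest $|\ell_i|$ is at most $b+t_k$ for every $k$. Outside $\mathcal B$,
\[
Y:=\frac1N\sum_ie^{6S|\ell_i|}\le\int_0^1\exp\Big(6S\big(b+\beta S\sqrt{32\log(e/u)}\big)\Big)du=:L_0<\infty.
\]
Also $\E\inner{Y^2}\le C$ by \eqref{eq:mgf}. The Markov and Cauchy--Schwarz inequalities give
\[
\PP\big(\inner Y>L_0+1\big)\le\E\inner{Y1_{\mathcal B}}\le CN^{-5/2}.
\]
The first condition in $\cG$ fails with probability at most $Ne^{-cN}$, by the $\chi^2$ tail bound. Take $L=L_0+1$.
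\end{proof}

This controls the entropy cost of the noise. The first step of the next proof is the basic inequality of Yau's relative entropy method \cite{Yau91}.

\begin{lemma}\label{lem:entropy}
There is a constant $C_0\ge1$ such that $\KL(\mu_s\,\|\,\mu)\le C_0Ns^2$ for all $g\in\cG$ and $s\ge0$.
\end{lemma}

\begin{proof}
Let $\rho=\mu_s/\mu$ and
\[
A_i(\sigma)=\frac{\mu(\sigma^{(i)})}{\mu(\sigma)}=e^{-2\sigma_i(\ell_i(\sigma)+h)}.
\]
Note that $\mu(A_i)=1$. Since $\partial_s\mu_s(\sigma)=\sum_i(\mu_s(\sigma^{(i)})-\mu_s(\sigma))$ and $\log x\le x-1$,
\begin{align}
\frac d{ds}\KL(\mu_s\,\|\,\mu)&=\sum_i\sum_\sigma\mu_s(\sigma)\log\frac{\rho(\sigma^{(i)})}{\rho(\sigma)}\notag\\
&\le\sum_i\Big(\sum_\sigma\mu(\sigma)\rho(\sigma^{(i)})-1\Big)=\sum_i\big(\mu_s(A_i)-\mu(A_i)\big).\label{eq:yau}
\end{align}
Fix $\sigma$, let $\tilde\sigma$ be its noisy version at time $s$, and let $\tilde\E$ average over the noise. Put $\alpha=(1-e^{-2s})/2\le\min(s,1)$. For $|a|\le2S$,
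\begin{align*}
\tilde\E e^{a\ell_i(\tilde\sigma)}&=e^{a\ell_i(\sigma)}\prod_j\Big(1+\alpha\big(e^{-2aJ_{ij}\sigma_j}-1\big)\Big)\\
&\le e^{a\ell_i(\sigma)}\exp\big(\alpha(-2a\ell_i(\sigma)+C)\big)\le e^{a\ell_i(\sigma)}\big(1+C\alpha e^{4S|\ell_i(\sigma)|}\big).
\end{align*}
The first inequality uses $\sum_jJ_{ij}^2\le4\beta^2$ and $e^x-1\le x+Cx^2$ for bounded $x$. The second uses $e^{\alpha y}\le1+\alpha e^y$. Now $\ell_i(\tilde\sigma)$ is independent of $\tilde\sigma_i$, and $A_i^{\pm1}\le Ce^{2S|\ell_i|}$. Taking $a=\mp2\sigma_i$ gives
\[
\tilde\E A_i(\tilde\sigma)\le\big(A_i(\sigma)+\alpha A_i(\sigma)^{-1}\big)\big(1+C\alpha e^{4S|\ell_i(\sigma)|}\big)\le A_i(\sigma)+Cs\,e^{6S|\ell_i(\sigma)|}.
\]
Average over $\sigma\sim\mu$ and sum over $i$. The right side of \eqref{eq:yau} is then at most $CLNs$, and we integrate in $s$.
\end{proof}

The next lemma is the key step. Only the midpoint $g$ has to be typical, and the direction $v$ is arbitrary. This matters because a Minkowski sum involves every pair of points of the two sets.

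\begin{lemma}\label{lem:mid}
Let $g\in\cG$, $v\in\R^n$, $m\in\R$ and $0\le r\le N$. If $f(g+v)\le m-r$ and $f(g-v)\le m+r$, then
\[
f(g)\le m-\frac{r^2}{4C_0N}.
\]
\end{lemma}

\begin{proof}
The Gibbs variational principle, \eqref{eq:eigen} and Lemma \ref{lem:entropy} give
\[
m-r-f(g)\ge\log\inner{e^{Q_v}}\ge\mu_s(Q_v)-\KL(\mu_s\,\|\,\mu)\ge e^{-4s}\inner{Q_v}-C_0Ns^2.
\]
By \eqref{eq:incr}, we also have $m+r-f(g)\ge-\inner{Q_v}$. Multiply the latter inequality by $e^{-4s}$ and add it to the former. The term $\inner{Q_v}$ cancels, leaving
\[
f(g)\le m-r\tanh(2s)+C_0Ns^2.
\]
Take $s=r/(2C_0N)\le1/2$, and use $\tanh(2s)\ge s$ on $[0,1/2]$.
\end{proof}

We also need a lower bound on the width of the law of $f$. For this we use Chatterjee's coupling method \cite{Cha19}.

\begin{lemma}\label{lem:width}
There is a constant $c_1>0$ such that $\Delta=c_1N\varepsilon_N$ satisfies $G(x+\Delta)-G(x)\le0.3$ for all $x$.
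\end{lemma}

\begin{proof}
Consider first any inverse temperature in $[0,\beta]$ and any site-dependent fields $h_i\in[0,h]$. Given the other spins, $\sigma_i$ has variance $\omega(\ell_i+h_i)$, where $\omega$ is a fixed positive continuous function. By \eqref{eq:mgf}, $\ell_i$ is tight under $\E\inner\cdot$, uniformly in all these choices and in $N$. Hence, for $i\ne j$,
\begin{equation}\label{eq:condvar}
\E\Var_\mu(\sigma_i)\ge c,\qquad\E\Var_\mu(\sigma_i\sigma_j)\ge\E\inner{\sigma_j^2\,\omega(\ell_i+h_i)}\ge c.
\end{equation}
The last step uses tightness together with $\E\inner{\sigma_j^2}\ge c$, which follows from the first bound.

Suppose $h>0$. If $h_i=0$, then $\E\inner{\sigma_i}=0$, as we see by reversing the signs of $\sigma_i$ and of all couplings at $i$. The derivative of $\E\inner{\sigma_i}$ in $h_i$ is at least $c$ by \eqref{eq:condvar}. So $\E\inner{\sigma_i}\ge ch'$ in a uniform field $h'\in[0,h]$. Integrating in $h'$ gives $\E f-\E f|_{h=0}\ge cN$. By convexity in $h$ and Chebyshev's inequality, with probability $1-o(1)$,
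\[
h\sum_i\inner{\sigma_i}\ge f-f|_{h=0}\ge cN,\qquad\text{and hence}\qquad\sum_{i<j}\inner{\sigma_i\sigma_j}\ge cN^2.
\]
Put $g'_{ij}=g_{ij}+1/(2N)$. On this event, \eqref{eq:incr} gives $f(g')\ge f(g)+c\sqrt N$.

Suppose $h=0$. Gaussian integration by parts and \eqref{eq:condvar} give, for $0\le t\le1$,
\[
\frac d{dt}\E f(tg)=\frac{t\beta^2}N\sum_{i<j}\E\Var_{\mu_{tg}}(\sigma_i\sigma_j)\ge ctN.
\]
So $g\cdot\nabla f(g)\ge f(g)-f(0)\ge cN$ with probability $1-o(1)$. Put $g'=(1+1/(2N))g$. On this event, $f(g')\ge f(g)+c$.

In both cases $f(g')\ge f(g)+\Delta$ with probability $1-o(1)$, for a suitable $c_1$. The law of $g'$ has relative entropy at most $n/(4N^2)\le1/8$ with respect to that of $g$. So $d_{TV}(g,g')\le1/4$ by Pinsker's inequality, and
\[
G(x+\Delta)\le\PP\big(f(g')\le x+\Delta\big)+\tfrac14\le G(x)+\tfrac14+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
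Put $c_0=1/(4C_0)$, $A=\{f\le m-r\}$ and $B=\{f\le m+r\}$. Lemma \ref{lem:mid} says that
\[
\tfrac12A+\tfrac12B\subset\{f\le m-c_0r^2/N\}\cup\cG^c.
\]
Proposition \ref{prop:ehr} and Lemma \ref{lem:fields} now give \eqref{eq:strict}.

For \eqref{eq:skew}, write $T_\pm(x)=(T(x)\pm T(-x))/2$. Since $\Phi(1)-\Phi(0)>0.34$, Lemma \ref{lem:width} gives $T(1)-T(0)\ge\Delta$. Take $m=T_+(x)$ and $r=T_-(x)$. The Lipschitz bound and the convexity of $T$ give
\[
N\ge r\ge\frac x2\big(T(1)-T(0)\big)\ge\frac{x\Delta}2.
\]
The right side of \eqref{eq:strict} equals $\frac12-N^{-2}$, which is at least $\Phi(-3N^{-2})$. Using convexity again,
\[
T_+(x)-\frac{c_0r^2}N\ge T(-3N^{-2})\ge T(0)-\frac{3(T(1)-T(0))}{N^2}\ge T(0)-\frac{6r}{N^2}.
\]
As $r\ge c_1/2$, we have $6r/N^2\le c_0r^2/(2N)$ for large $N$. Hence $T_+(x)-T(0)\ge c_0x^2\Delta^2/(8N)$, which is \eqref{eq:skew}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
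Let $\delta=d_K(f,\cN(m,w^2))$. We may assume $\delta\le0.01$. Then $G(m+w)-G(m)>0.3$, so $w\ge\Delta$ by Lemma \ref{lem:width}. Also $G(m-w)$ and $1-G(m+w)$ are both at least $0.14$. So $0.14\,w^2\le\Var f\le CN$, and in particular $w\le N$.

Apply \eqref{eq:strict} with $r=w$. Since $\Phi^{-1}(G(m\pm w))\ge\pm1-C\delta$, we obtain
\[
\frac12-C\delta-\frac1{N^2}\le G\Big(m-\frac{c_0w^2}N\Big)\le\Phi\Big(-\frac{c_0w}N\Big)+\delta\le\frac12-\frac{c\Delta}N+\delta.
\]
Since $\Delta/N=c_1\varepsilon_N$, this gives $\delta\ge c\,\varepsilon_N$.

For the third moment, split $T=T_++T_-$ into its even and odd parts. By the symmetry of $\eta$,
\[
\E(f-\E f)^3=\E\big(T_+(\eta)-\E T_+(\eta)\big)^3+3\Cov\big(T_+(\eta),T_-(\eta)^2\big).
\]
The first term is nonnegative by Proposition \ref{prop:chen}. With $\eta'$ an independent copy of $\eta$, the covariance equals
\[
\tfrac12\E\big[\big(T_+(\eta)-T_+(\eta')\big)\big(T_-(\eta)^2-T_-(\eta')^2\big)\big].
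\]
Both $T_+(x)$ and $T_-(x)^2$ are nondecreasing functions of $|x|$, so the product is nonnegative. On the event $\{|\eta|\ge2,\ |\eta'|\le1\}$, convexity and \eqref{eq:skew} bound its two factors below by
\begin{align*}
T_+(2)-T_+(1)&\ge T_+(1)-T_+(0)\ge cN\varepsilon_N^2,\\
\big(T_-(2)-T_-(1)\big)^2&\ge\tfrac14\big(T(2)-T(1)\big)^2\ge\tfrac14\Delta^2.
\end{align*}
Hence $\E(f-\E f)^3\ge cN^3\varepsilon_N^4$. This is $cN$ if $h>0$ and $c/N$ if $h=0$.
\end{proof}

\section{Proof of sharpness}
The lower bounds on $d_K$ in Theorems \ref{thm:field} and \ref{thm:zero} follow from Theorem \ref{thm:main}. For the upper bound in a field we use Stein's method, as in \cite{CDP17}. The required overlap estimate comes from the quadratic coupling of Guerra and Toninelli \cite{GT02a}. We apply it along the interpolation of \cite{She24}, to the overlap and the two self-overlaps together.

In the next two lemmas, $0<\beta\le S^{-2}$, $h>0$, and $(p,q)$ is any solution of \eqref{eq:RS}. Since $\psi'$ is odd and strictly increasing, $\E\psi'(\xi)>0$, and so $q>0$. For $0\le r\le q$, let
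\[
\theta(r)=\E\,\psi'(\xi^1)\psi'(\xi^2),
\]
where $\xi^1,\xi^2$ are jointly Gaussian copies of $\xi$ with covariance $\beta^2r$. We will use the standard identity
\begin{equation}\label{eq:cov}
\Cov\big(A(g),B(g)\big)=\int_0^1\E\big[\nabla A(g^1)\cdot\nabla B(g^2)\big]\,ds,
\end{equation}
in which $g^1,g^2$ are standard Gaussian vectors with coordinatewise correlation $s$.

\begin{lemma}\label{lem:qs}
There is a continuous function $s\mapsto q_s$ from $[0,1]$ to $(0,q]$ such that
\[
q_s=\theta(sq_s),\qquad q_1=q,\qquad\nu^2=\frac{\beta^2}2\int_0^1q_s^2\,ds>0.
\]
\end{lemma}

\begin{proof}
We have $\theta(0)>0$ and $\theta(q)=q$. Since $0<\psi''<S^2$, the derivative $\theta'(r)=\beta^2\E\psi''(\xi^1)\psi''(\xi^2)$ lies in $(0,1)$. Hence $\theta(r)\ge r$ and $\theta-r\theta'>0$. So $s=r/\theta(r)$ is an increasing bijection from $[0,q]$ to $[0,1]$. Put $q_s=\theta(r)$, so that $sq_s=r$. Then
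\[
\int_0^1q_s^2\,ds=\int_0^q(\theta-r\theta')\,dr=2\int_0^q\theta\,dr-q^2.
\]
Finally, $\beta^2\int_0^q\theta\,dr=\Var\psi(\xi)$ by \eqref{eq:cov}.
\end{proof}

Write $R(\sigma,\tau)=\sigma\cdot\tau/N$ and $R_{a,b}=R(\sigma^a,\sigma^b)$. Put
\[
V=(R_{1,1}-p)^2+(R_{2,2}-p)^2+2(R_{1,2}-q_s)^2.
\]

\begin{lemma}\label{lem:overlap}
Let $g^1,g^2$ have correlation $s$, and sample $(\sigma^1,\sigma^2)$ from $\mu_{g^1}\otimes\mu_{g^2}$. Then $\E\inner V\le C/N$, uniformly in $s\in[0,1]$. Moreover $|\E F_N|\le C/\sqrt N$.
\end{lemma}

\begin{proof}
Let $(\eta_i^1,\eta_i^2)_{i\le N}$ be independent pairs of standard Gaussians with correlation $sq_s/q$, independent of $(g^1,g^2)$. For $a=1,2$ and $0\le t\le1$, set
\begin{align*}
H_t^a(\sigma)={}&\sqrt t\,Q_{g^a}(\sigma)+\sum_i\big(h+\beta\sqrt{(1-t)q}\,\eta_i^a\big)\sigma_i\\
&+\Big(D+(1-t)\frac{\beta^2}2(p-q)\Big)\sum_i\sigma_i^2.
\end{align*}
Let $\inner\cdot_t$ denote the product of the two Gibbs measures. With $\kappa=\beta^2(q^2-p^2)/4$, define
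\begin{align*}
\Psi(t,\lambda)&=\E\log\sum_{\sigma^1,\sigma^2}\exp\Big(H_t^1(\sigma^1)+H_t^2(\sigma^2)+\frac{\lambda\beta^2N}4V\Big),\\
\cE(t)&=N\E\psi(\xi)+N\kappa t-\tfrac12\Psi(t,0).
\end{align*}
The function $\cE$ does not depend on $s$. It satisfies $\cE(0)=0$ and $\cE(1)=-\sqrt N\,\E F_N$.

\smallskip\noindent\emph{Step 1: the derivative in $t$.}
Put $s_{aa}=1$ and $q_{aa}=q$, and put $s_{ab}=s$ and $q_{ab}=q_s$ for $a\ne b$. Note that $\E Q_g(\sigma)Q_g(\tau)=\frac{\beta^2N}2R(\sigma,\tau)^2+O(1)$. Gaussian integration by parts gives
\begin{align*}
\partial_t\Psi=\frac{\beta^2N}4\,\E\Big\langle&\sum_{a,b}s_{ab}(R_{a,b}-q_{ab})^2-2(p-q)(R_{1,1}+R_{2,2})\\
&-\sum_{a,b}s_{ab}\big(R(\sigma^a,\tau^b)-q_{ab}\big)^2\Big\rangle+O(1),
\end{align*}
where $(\sigma^1,\sigma^2)$ and $(\tau^1,\tau^2)$ are replicas of the coupled system. Drop the last sum, and use $s\le1$ together with
\[
(R_{a,a}-q)^2-2(p-q)R_{a,a}=(R_{a,a}-p)^2+q^2-p^2.
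\]
This gives $\partial_t\Psi\le\partial_\lambda\Psi+2N\kappa+C$, and hence
\begin{equation}\label{eq:GT}
\Psi(t,\lambda)\le\Psi(0,\lambda+t)+2N\kappa t+C.
\end{equation}
The same computation for a single system gives, with $s=1$,
\begin{equation}\label{eq:dE}
\cE'(t)=\frac{\beta^2N}4\E\inner{(R_{1,2}-q)^2-(R_{1,1}-p)^2}_t+O(1)\le\frac{\beta^2N}4\E\inner V_t+C.
\end{equation}

\smallskip\noindent\emph{Step 2: time zero.}
We claim that there is $\epsilon>0$ such that, uniformly in $s$,
\begin{equation}\label{eq:zero}
\Psi(0,1+\epsilon)\le2N\E\psi(\xi)+C.
\end{equation}
Under $\inner\cdot_0$, the vectors $X_i=((\sigma_i^1)^2,(\sigma_i^2)^2,\sqrt2\,\sigma_i^1\sigma_i^2)$ are independent. By \eqref{eq:RS} and Lemma \ref{lem:qs}, $\E\inner{X_i}_0=(p,p,\sqrt2\,q_s)$. So $NV=|Y+B|^2$, where
\[
Y=\frac1{\sqrt N}\sum_i\big(X_i-\inner{X_i}_0\big),\qquad B=\frac1{\sqrt N}\sum_i\big(\inner{X_i}_0-\E\inner{X_i}_0\big),
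\]
and $\E|B|^2\le C$.

The support of $X_i$ has diameter at most $d=\sqrt8\,S^2$, because $\|xx^\top-yy^\top\|_F^2\le|x|^4+|y|^4$ for $x,y\in\R^2$. Let $e$ be a unit vector. Under any exponential tilt, the variance of $e\cdot X_i$ is therefore at most $d^2/4=2S^4$. Equality would force $e\cdot X_i$ to take just two values, at distance $d$, and then the support would have only two points. But it contains $0$ and $(S^2,S^2,\pm\sqrt2S^2)$, so the inequality is strict.

For $z>0$, the quantity
\[
\frac2{z^2}\log\inner{\exp\big(z\,e\cdot(X_i-\inner{X_i}_0)\big)}_0
\]
is an average of such tilted variances, by Taylor's formula. It is thus less than $2S^4$ and continuous in $(z,e,\eta_i^1,\eta_i^2)$, including at $z=0$. It is also at most $2d/z$. By compactness, it is at most $2S^4-c$ for all $z$ and $e$ whenever $|\eta_i^1|,|\eta_i^2|\le2$.

With probability $1-e^{-cN}$, at least half of the sites satisfy this condition. On that event $\inner{e^{u\cdot Y}}_0\le e^{v|u|^2/2}$ for all $u\in\R^3$, with a constant $v<2S^4$. Averaging over $u\sim\cN(0,2aI)$ gives
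\[
\inner{e^{a|Y|^2}}_0\le(1-2av)^{-3/2}\qquad\text{if }0<2av<1.
\]
Since $\beta^2v<2$, we can take $a=(1+\epsilon)^2\beta^2/4$ with $\epsilon>0$ small. Use $NV\le(1+\epsilon)|Y|^2+(1+1/\epsilon)|B|^2$ on this event, and $NV\le CN$ off it. This proves \eqref{eq:zero}.

\smallskip\noindent\emph{Step 3: conclusion.}
The function $\Psi$ is nondecreasing in $\lambda$. By Jensen's inequality, \eqref{eq:GT} and \eqref{eq:zero},
\begin{equation}\label{eq:close}
0\le\frac{\epsilon\beta^2N}4\E\inner V_t\le\Psi(t,\epsilon)-\Psi(t,0)\le2\cE(t)+C.
\end{equation}
Taking $s=1$ and using \eqref{eq:dE} gives $\cE'\le(2/\epsilon)\cE+C$. So $\cE\le C$ by Gr\"onwall's inequality. Now \eqref{eq:close} at $t=1$ gives $\cE(1)\ge-C$, and $\E\inner V_1\le C/N$ for every $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:field}]
(a) By Lemma \ref{lem:overlap} with $s=1$, every solution $(p,q)$ equals the limit of $\E\inner{(R_{1,1},R_{1,2})}$. So the solution is unique. Lemma \ref{lem:qs} gives $\nu^2>0$.

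Let $\bar F=F_N-\E F_N$. We have
\[
\nabla\bar F(g^1)\cdot\nabla\bar F(g^2)=\frac{\beta^2}2\inner{R_{1,2}^2}+O(1/N).
\]
By Lemma \ref{lem:overlap}, this is within $C/\sqrt N$ of $\beta^2q_s^2/2$ in $L^2$. Apply \eqref{eq:cov} to $\chi(\bar F)$ and $\bar F$, where $\chi$ is Lipschitz or a complex exponential. Together with Lemma \ref{lem:qs}, this gives
\begin{equation}\label{eq:stein}
\big|\E\bar F\chi(\bar F)-\nu^2\E\chi'(\bar F)\big|\le\frac C{\sqrt N}\big(\E|\chi'(\bar F)|^2\big)^{1/2}.
\end{equation}
Stein's lemma bounds $d_{TV}(\bar F,\cN(0,\nu^2))$ by $2/\nu^2$ times the supremum of the left side over $\|\chi'\|_\infty\le1$. Since $|\E F_N|\le C/\sqrt N$, the bound on $d_{TV}(F_N,\cN(0,\nu^2))$ follows.

Next let $\varphi(u)=\E e^{iu\bar F}$ for $u\in\mathbb C$. By \eqref{eq:stein} and the sub-Gaussian tails of $\bar F$, we have $\varphi'(u)+\nu^2u\varphi(u)=O(N^{-1/2})$ on compact sets. Integrate this along rays and use $|\E F_N|\le C/\sqrt N$. It follows that the entire functions
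\[
\sqrt N\big(\E e^{iuF_N}-e^{-u^2\nu^2/2}\big)
\]
are bounded on compact sets, uniformly in $N$. Suppose that they tend to zero on $[-u_0,u_0]$ along a subsequence. By Vitali's theorem, so do their derivatives at $0$. Then $\E F_N$ and $\E F_N^3$ are $o(N^{-1/2})$, and hence so is $\E\bar F^3$. This contradicts the bound $\E\bar F^3\ge cN^{-1/2}$ of Theorem \ref{thm:main}.

\smallskip
(b) Suppose the claim fails for some $\beta>S^{-2}$. Then for each integer $k\ge1$, the fields $(h,D)=(1/k,k)$ admit a solution with $\nu^2\ge0$. As before $q>0$, and
\[
q=\E\psi'(\xi)^2\ge\big(\E\,\eta\,\psi'(\xi)\big)^2=\beta^2q\big(\E\psi''(\xi)\big)^2.
\]
So $\beta\,\E\psi''(\xi)\le1$. As $k\to\infty$, $\psi(x)-\psi(0)$ tends to $\log\cosh(Sx)$ locally uniformly, together with its first two derivatives. These derivatives are bounded by $S$ and $S^2$. Pass to a subsequence along which $q\to q_*$. If $q_*=0$, we get $\beta S^2\le1$, so $q_*>0$.

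Let $a_j$ be the coefficients of $\log\cosh(S\beta\sqrt{q_*}\,\eta)$ in the orthonormal Hermite basis. The limit of the first equation in \eqref{eq:RS} gives $\sum_jja_j^2=\beta^2q_*^2$. Therefore
\[
\nu^2\to\sum_{j\ge1}\Big(1-\frac j2\Big)a_j^2.
\]
The function being expanded is even, so $a_1=0$. It is not a polynomial, so $a_j\ne0$ for some $j>2$. The limit is negative, which is a contradiction.
\end{proof}

In zero field we use Chatterjee's second order Poincar\'e inequality \cite[Theorem 2.2]{Cha09}. For a smooth function $f$ of a standard Gaussian vector with $\E f^4<\infty$, it states that
\begin{equation}\label{eq:sop}
d_{TV}\big(f,\cN(\E f,\Var f)\big)\le\frac{2\sqrt5}{\Var f}\big(\E|\nabla f|^4\big)^{1/4}\big(\E\|\nabla^2f\|_{\mathrm{op}}^4\big)^{1/4}.
\end{equation}
We bound the derivatives with the decomposition of Bauerschmidt and Bodineau \cite{BB19}.

\begin{proof}[Proof of Theorem \ref{thm:zero}]
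Fix $\lambda$ with $2\beta<\lambda<1/(2S^2)$. The event $\|J\|_{\mathrm{op}}<\lambda$ has probability at least $1-e^{-cN}$. On it, $K=J+\lambda I$ satisfies $0\prec K\prec2\lambda I$. Sample $\sigma\sim\mu$ and then $y\sim\cN(K\sigma,K)$, and let $\inner\cdot$ average over both. The joint density is proportional to
\[
\exp\Big(-\tfrac12y^\top K^{-1}y+y\cdot\sigma+(D-\lambda/2)|\sigma|^2\Big).
\]
Given $y$, the spins are independent, with means $m_i=m(y_i)$ and variances $m'(y_i)\le S^2$. The function $m$ is odd and the law of $y$ is symmetric, so $\inner{m_i}=0$. The negative log-density of $y$ has Hessian at least $(1/(2\lambda)-S^2)I$. Hence $y$ satisfies a Poincar\'e inequality with constant $(1/(2\lambda)-S^2)^{-1}$ \cite{BL76}.

For $a\in\R^N$, it follows that $\inner{(a\cdot m)^2}\le C|a|^2$, and then that $\inner{(a\cdot\sigma)^2}\le C|a|^2$. So the matrix $\inner{\sigma\sigma^\top}$ has bounded operator norm, and
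\[
|\nabla f|^2\le\frac{\beta^2}N\big\|\inner{\sigma\sigma^\top}\big\|_F^2\le C.
\]
Let $A$ be symmetric with zero diagonal. Summing over its rows gives $\inner{|Am|^2}\le C\|A\|_F^2$. Conditioning on $y$ and using the Poincar\'e inequality again,
\begin{align*}
\Var_\mu(\sigma^\top A\sigma)&\le4S^2\inner{|Am|^2}+2S^4\|A\|_F^2+\Var_y(m^\top Am)\\
&\le C\inner{|Am|^2}+C\|A\|_F^2\le C\|A\|_F^2.
\end{align*}
Since $v^\top\nabla^2f\,v=\Var_\mu(Q_v)$, this shows that $\|\nabla^2f\|_{\mathrm{op}}\le C/N$.

Off the event, we use the trivial bounds $|\nabla f|\le C\sqrt N$ and $\|\nabla^2f\|_{\mathrm{op}}\le CN$. Lemma \ref{lem:width} gives $\Var f\ge c$. So the right side of \eqref{eq:sop} is at most $C/N$. The argument applies unchanged to spins $\pm1$.
\end{proof}

\end{document}
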